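\documentclass[hidelinks,onefignum,onetabnum]{siamonline250211}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\newsiamremark{remark}{Remark}
\newsiamthm{defn}{Definition}

\headers{Identifiability of Reaction Rates at Any Fixed Lag}{}
\title{Identifiability of Reaction Rates at Any Fixed Lag: A Classification of Aliasing for the Chemical Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

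\begin{document}

\maketitle

\begin{abstract}
We determine which stochastic reaction networks have rates that can be
recovered from molecular-state pairs at one fixed time lag, however long. The
result covers every mass-action network whose reachable state spaces are
finite, and every open network whose cumulative loss of mass is recorded.
These networks obey a dichotomy that does not depend on the lag. Either
finitely many transition probabilities determine almost every rate vector, or
every rate vector in some open set shares its Koopman operator with another.
The second case occurs exactly when the network has three mutually
interconverting isomers whose cyclic rotation stays in the span of the
reaction operators under repeated commutation. For bounded networks, this
condition can be read from the list of reactions. In particular, an
irreducible Markov chain with even one forbidden transition is generically
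identifiable at every lag.
\end{abstract}

\begin{keywords}
Koopman operator, chemical master equation, stochastic reaction network, identifiability, aliasing, matrix logarithm, monodromy
\end{keywords}

\begin{MSCcodes}
60J27, 92C42, 62M05, 15A16
\end{MSCcodes}

% =============================================================================
\section{Introduction}
\label{sec:intro}
% =============================================================================

The Chemical Master Equation describes a well-mixed reaction network as a
Markov jump process on molecular copy numbers~\cite{gillespie}. Its Koopman
generator is linear in the rate vector $c$,
\[
 \calA(c)=\sum_{k=1}^M c_k\calA_k,
\]
and the reaction set fixes each $\calA_k$. State pairs separated by a time
$h$ give information only about the Koopman operator
$\calK_h(c)=e^{h\calA(c)}$. Two rate vectors with the same Koopman operator
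are \emph{aliases}, and no amount of such data can separate them. We ask which
networks have aliases.

Dendukuri and Petzold recover $c$ from the principal logarithm of a projected
Koopman matrix~\cite{dp}. They reduce the projection bias with observables
built from products of the $\calA_k$. Their guarantees concern the limit
$h\to0$. With $m$ pairs and an optimized lag, their first two closure depths
give mean squared errors of order $m^{-4/5}$ and $m^{-8/9}$. In their
Brusselator experiment the real principal logarithm ceases to exist as $h$
grows, and they leave long lags and logarithm branches open. Such a failure
could come from the estimator, or the rates could be absent from the data.

We show that, for generic rates, the second explanation requires one specific
chemical structure. An \emph{isomer triangle} consists of three species joined
by all six reactions $X_i\to X_j$. Its rotation is
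\begin{equation}\label{eq:rotation}
 \calR=\calA_{12}+\calA_{23}+\calA_{31}-\calA_{21}-\calA_{32}-\calA_{13},
\end{equation}
where $\calA_{ij}$ is the unit-rate operator of $X_i\to X_j$. The triangle is
\emph{saturated} if
\begin{equation}\label{eq:saturated}
 [\calA_{k_j},[\cdots[\calA_{k_1},\calR]\cdots]]
 \in\spn\{\calA_1,\ldots,\calA_M\}
 \qquad\text{for all }j\text{ and }k_1,\ldots,k_j.
\end{equation}
Theorem~\ref{thm:main} states that a network with a saturated triangle has an
open set of aliased rates at every lag, and that a network without one is
identifiable at every lag for almost all rates. It applies whenever some
positive mass function never increases, or never decreases, under the
reactions. It restricts neither the reaction orders nor the size of $hc$, and
it does not assume reversibility.

Earlier work on aliasing treats finite Markov chains. Speakman found two
generators with the same transition matrix~\cite{speakman}. The classical
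uniqueness criteria impose numerical conditions on that matrix, such as
distinct positive eigenvalues or closeness to the
identity~\cite{cuthbert,singer,davies}. Complete answers are known for
particular small models~\cite{kimura}. Following Phillips~\cite{phillips},
Blevins obtains generic identification of an $n\times n$ generator from about
$n/2$ known linear restrictions and a rank
condition~\cite{blevins17,blevins25}. Corollary~\ref{cor:chain} gives an exact
answer for every zero pattern. For an irreducible chain, one zero is enough.

A second approach uses the fact that a generator commutes with its transition
operator~\cite{hansen,barsotti,cedillo}. It identifies the generator up to
scale when no other member of the model commutes with that operator. This is
a hypothesis on the model, and it fails for a large complete graph with one
edge removed. For reaction networks, identifiability has been studied when
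the transition rates or the diffusion generator are given~\cite{enciso,faul}.
Aliasing does not arise in those settings. Closure under commutators has been
used for a different purpose in the theory of Lie Markov
models~\cite{sumner}.

Our proof regards the difference between two aliases as an algebraic function
of the rates. At the lowest mass where this function acts, monodromy forces a
complete graph on at least three complexes. An induction on mass, using
fast-reaction limits, isolates that graph and shows that its vertices are
isomers. The representation theory of $\mathfrak{sl}_2$ then gives
\eqref{eq:saturated}. Throughout, the reactions are known and all species are
observed exactly.

% =============================================================================
\section{Reaction Networks and Fixed-Lag Observations}
\label{sec:networks}
% =============================================================================

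This section fixes the class of networks and the meaning of generic rates. It
also describes the block structure that mass imposes on the generator.

\subsection{Reaction network model}

\begin{defn}[Mass-action network]
A network on $N$ species consists of $M$ distinct reactions $\nu_k\to\beta_k$
with $\nu_k,\beta_k\in\mathbb N_0^N$ and $\zeta_k=\beta_k-\nu_k\ne0$. The
vectors $\nu_k$ and $\beta_k$ are its \emph{complexes}, and the $\nu_k$ are
its \emph{sources}. The unit-rate operators are
\[
 (\calA_kg)(x)=\phi_{\nu_k}(x)[g(x+\zeta_k)-g(x)],
 \qquad \phi_\nu(x)=\prod_{s=1}^N\binom{x_s}{\nu_s}.
\]
Their complex span is denoted by $V$. We assume that each species is changed
by some reaction. As usual, a species with constant count is absorbed into the
rates.
\end{defn}

\begin{defn}[Mass-monotone network]
A network is \emph{mass monotone} if there is a vector $w$ of positive
integers such that either $w\cdot\zeta_k\le0$ for all $k$, or
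$w\cdot\zeta_k\ge0$ for all $k$. In the first case it is \emph{bounded}. The
\emph{mass} of a state $x$ is $w\cdot x$, and the mass of a reaction is that
of its source.
\end{defn}

By Farkas' lemma, the bounded networks are those in which every state reaches
only finitely many others. Any network becomes mass monotone when one counter
species records the mass lost so far. From now on, all networks are mass
monotone. If explosion is possible, we use the minimal process.

A \emph{window} is a finite set $\calX$ of states that contains every complex
and that no path leaves and re-enters. Let $\bar\ell$ be the largest mass of a
complex. For each cutoff $\ell_*\ge\bar\ell$, the states of mass at most
$\ell_*$ form a window. An element of $V$ is determined by its principal
submatrix on a window, as one sees by reading the rows of the sources in order
of mass. We identify it with that submatrix when a window is fixed. The
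transition probabilities within the window form the matrix
$\bK_h(c)=e^{h\calA(c)}$.

\begin{defn}[Generic rates]
A positive vector $c$ is \emph{generic for the lag $h$} if
$\pi,hc_1,\ldots,hc_M$ are algebraically independent over $\Q$.
\end{defn}

For each $h>0$, the nongeneric rates lie in countably many algebraic
hypersurfaces and have measure zero.

\subsection{Mass levels}

Every $Y\in V$ is block triangular with respect to mass. Let $Y|_\ell$ be its
diagonal block on the states of mass $\ell$, and let $Y|_{\le\ell}$ be the list
of these blocks through level $\ell$. A reaction $\nu\to\beta$ of mass $\ell$
does not act at lower levels. At level $\ell$ it is enabled only in the state
$\nu$, where it contributes
\[
 Q_{\nu\beta}=e_\nu(e_\beta-e_\nu)^\top .
\]
If the reaction changes mass, we put $e_\beta=0$ and call it a \emph{leak}.
The reactions of mass $\ell$ thus form a directed graph $G_\ell$ with leaks,
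and each edge has its own rate. Let $\calQ_\ell$ be the span of the
corresponding matrices $Q_{\nu\beta}$.

The diagonal blocks depend only on the coefficients of the mass-preserving
reactions and on the total leak coefficient at each source. These can be read
off one level at a time. Hence
\begin{equation}\label{eq:levels}
 Y|_\ell\in L+\calQ_\ell,
\end{equation}
where $L$, the contribution of the reactions of smaller mass, is a linear
function of $Y|_{\le\ell-1}$. We call $L$ the \emph{extension} of
$Y|_{\le\ell-1}$ to level $\ell$.

% =============================================================================
\section{From Aliased Rates to Spectral Labels}
\label{sec:phases}
% =============================================================================

Changing the branch of a logarithm attaches an integer to each eigenvalue. For
generic rates, we show that these integers define a map from $V$ to itself.
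Analytic continuation then lets us study that map at degenerate rates.

\subsection{The difference of two logarithms}

Fix a window. Let $\Omega\subset V$ be the set of matrices with the largest
number of distinct eigenvalues. It is the complement of a proper algebraic
subset defined over $\Q$. On $\Omega$, the eigenvalues $\lambda$ and their
spectral projectors $\Pi_\lambda(A)$ are locally holomorphic.

\begin{defn}[Phase]
A \emph{phase} is a germ, at a point of $\Omega$, of a map
\[
 \rho(A)=\sum_\lambda\omega_\lambda\Pi_\lambda(A)
\]
that has constant rational \emph{labels} $\omega_\lambda$ and takes its values
in $V$.
\end{defn}

The phases at a point form a vector space over $\Q$. A phase continues along
every path in $\Omega$ and remains a phase. Loops act by permuting
eigenvalues, so they act through a finite group.

\begin{lemma}[Aliases give phases]\label{lem:alias}
Let $c$ be generic for $h$, and suppose that $\bK_h(c')=\bK_h(c)$ for a real
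vector $c'\ne c$. Then there is a phase at $A_*=h\calA(c)$ whose value at
$A_*$ is a nonzero, purely imaginary matrix.
\end{lemma}
\begin{proof}
Rescale so that $h=1$, and put $A'=\calA(c')$. For an integer $j\ne0$, the
determinant of $A_*\otimes I-I\otimes A_*-2\pi\mathrm ijI$ is a polynomial in
$c$ over $\Q(\mathrm i\pi)$ with nonzero constant term. It is therefore
nonzero, and the exponential is injective on the spectrum of $A_*$. It follows
that $A_*=\log_*(e^{A_*})$ for a branch $\log_*$ of the logarithm defined near
the spectrum of $e^{A_*}$. Thus
\[
 A_*=\log_*(e^{A'})=A'+2\pi\mathrm i\sum_\lambda j_\lambda\Pi_\lambda(A'),
 \qquad j_\lambda\in\Z .
\]
In particular, $c$ is algebraic over $\Q(\pi,c')$. Comparison of transcendence
degrees shows that $\pi,c'_1,\ldots,c'_M$ are algebraically independent too.
We may now exchange $c$ and $c'$ to obtain $A'-A_*=2\pi\mathrm i\rho(A_*)$,
where $\rho$ has integer labels and $A_*\in\Omega$.

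Apply to $\rho$ a rational linear form that vanishes on $V$. The resulting
germ is algebraic over the field of rational functions of the rates, with
coefficients in $\Q$, and vanishes at $c$. Clear denominators in its minimal
polynomial. The constant term vanishes at $c$, hence identically, so the germ
is zero. Therefore $\rho$ takes values in $V$.
\end{proof}

\subsection{Rounding the spectrum}

Fix a phase $\rho$, and let $\Sigma$ consist of zero and its labels. Let $f$
be the function that equals $\omega$ on a small disc around each
$\omega\in\Sigma$. The matrix function $f(A)$ rounds the eigenvalues of $A$ to
$\Sigma$.

Locally, $\rho(A)|_{\le\ell}$ depends only on $A|_{\le\ell}$. A \emph{branch}
of $\rho|_{\le\ell}$ is a holomorphic map on a connected open subset of
$V|_{\le\ell}$ that agrees with a continuation of $\rho|_{\le\ell}$ near one
point of $\Omega$ above that subset. It then does so near every such point,
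because removing a proper algebraic subset preserves connectedness. Let
$\calD_\ell(\rho)\subset V|_{\le\ell}$ be the closure of the set of values of
all branches. Its elements are annihilated by
$\prod_{\omega\in\Sigma}(z-\omega)$, so they are diagonalizable.

\begin{lemma}[Rounding]\label{lem:round}
Near each $D\in\calD_\ell(\rho)$, the map $A\mapsto f(A)$ on $V|_{\le\ell}$ is
a branch of $\rho|_{\le\ell}$. Consequently, a path in $V|_{\le\ell}$ of
diagonalizable matrices with spectrum in $\Sigma$ lies in $\calD_\ell(\rho)$
as soon as one of its points does.
\end{lemma}
\begin{proof}
First let $D=\rho(A)|_{\le\ell}$, and consider $A_s=(1-s)A|_{\le\ell}+sD$ for
complex $s$. Its eigenvalues are $(1-s)\lambda+s\omega_\lambda$. Eigenvalues
with different labels meet for only finitely many $s$, none equal to $0$ or
$1$. Along a path from $0$ to $1$ that avoids these values, the labeled sum of
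Riesz projectors is holomorphic near each $A_s$. It continues
$\rho|_{\le\ell}$ and equals $f$ near $A_1=D$. For a general $D$, a ball
around $D$ on which $f$ is holomorphic contains a point of the kind just
treated. This proves the first assertion. The points of the path are fixed by
$f$, so those in $\calD_\ell(\rho)$ form an open and closed part of the path.
\end{proof}

% =============================================================================
\section{Aliasing at the Lowest Mass Level}
\label{sec:lowest}
% =============================================================================

At the first level where a phase is nonzero, \eqref{eq:levels} confines it to
a graph with independent edge rates. The eigenvalues of such a graph can be
permuted freely, and this forces the graph to contain a clique.

\subsection{Monodromy for independent edge rates}

Let $C$ be a strongly connected component of $G_\ell$ with at least two
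vertices. An \emph{exit} is a leak from $C$ or an edge leaving $C$. For
$Q\in\calQ_\ell$, let $\chi(z)$ be $\det(zI-Q_{CC})$ if $C$ has an exit, and
$\det(zI-Q_{CC})/z$ otherwise. We call its roots the \emph{moving
eigenvalues}. A result analogous to the next lemma is known for multivariate
Tutte polynomials~\cite{bohn}.

\begin{lemma}[Full monodromy]\label{lem:monodromy}
For rates outside a proper algebraic set, the moving eigenvalues are distinct.
Loops in the rates of the edges with source in $C$ realize all of their
permutations.
\end{lemma}
\begin{proof}
We first show that $\chi$ is irreducible. Since it is monic, it suffices to
fix positive rates, multiply row $i$ by a variable $t_i$, and prove
irreducibility in $(z,t)$. This polynomial is homogeneous and has degree at
most one in each $t_i$. Suppose that $C$ has an exit. The Perron eigenvalue
$\lambda<0$ has positive right and left eigenvectors $u,v$ with $v^\top u=1$,
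and $\partial\lambda/\partial t_i=\lambda u_iv_i\ne0$ at $t=\one$. Its
irreducible factor therefore involves every $t_i$. The cofactor is a power of
$z$, and it is trivial because $\det Q_{CC}\ne0$. If there is no exit, then
$\chi(0)=\sum_i\kappa_i\prod_{j\ne i}t_j$ with all $\kappa_i>0$. A
factorization of $\chi$ would factor this polynomial. No variable divides it,
so a factorization would produce a monomial missing two variables. There is no
such monomial.

Next choose one edge from each vertex so that the chosen edges lead out of
$C$. If there is no exit, choose instead a spanning tree directed toward a
root. Give the edge from $i$ the rate $t_i$ and set the other rates to zero.
The moving eigenvalues are then the numbers $-t_i$. Consider a point where
$t_i=t_j$ and no other values coincide. We claim that some nearby loop, in the
space of all rates, exchanges these two roots. Otherwise they extend to
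holomorphic functions $\lambda_i,\lambda_j$ near that point, with
$\partial\lambda_i/\partial t_i\ne0$. At a nearby point where
$\lambda_i\ne\lambda_j$, we can change $t_i$ alone until $\lambda_i$ takes the
old value of $\lambda_j$. Since $\chi$ is affine in $t_i$, that value is a root
of both $\chi$ and $\partial\chi/\partial t_i$. The latter polynomial is
nonzero and has lower degree in $z$, so a common root on an open set
contradicts irreducibility. The vectors $t$ with distinct entries form a
connected set on which the roots are labeled by vertices. Hence all
transpositions occur.
\end{proof}

\subsection{A clique of complexes}

For a set $C=\{y_1,\ldots,y_n\}$ with $n\ge3$, let $\calO$ be the set of
complex $n\times n$ matrices that have zero row sums and are similar to
$\operatorname{diag}(1,-1,0,\ldots,0)$. It is a single conjugation orbit of
the connected group $\{g:g\one=\one\}$. It contains
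\begin{equation}\label{eq:T}
 T_{ijl}=Q_{y_iy_j}-Q_{y_ly_j}\qquad(i,j,l\text{ distinct}).
\end{equation}
We extend its elements by zero to other states.

\begin{proposition}[Lowest-level clique]\label{prop:clique}
Under the hypotheses of Lemma~\ref{lem:alias}, some $G_{\ell_0}$ has a strongly
connected component $C=\{y_1,\ldots,y_n\}$ with $n\ge3$ in which every
$y_i\to y_j$ is a reaction. Moreover, there is a phase $\sigma$ such that
\begin{itemize}
\item[(a)] $\sigma|_\ell=0$ for $\ell<\ell_0$, and
$\calO\subset\calD_{\ell_0}(\sigma)$;
\item[(b)] every loop that fixes the germ $\sigma|_{\ell_0}$ fixes $\sigma$,
and some loop takes $\sigma$ to $-\sigma$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $\rho$ from Lemma~\ref{lem:alias}, and let $\ell_0$ be the lowest level
where it has a nonzero block. By \eqref{eq:levels}, all values of that block
lie in $\calQ_{\ell_0}$. The matrix $D=\rho(A_*)|_{\ell_0}$ is nonzero,
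diagonalizable, and block triangular with respect to the components of
$G_{\ell_0}$. Choose a component $C$ on which it has a nonzero eigenvalue. The
trace of $D_{CC}$ is both rational and purely imaginary, so it is zero. In
particular, $|C|\ge2$.

\emph{Step 1: two projectors.}
Choose $Q\in\calQ_{\ell_0}$ near $D$ so that the moving eigenvalues of $C$ are
simple eigenvalues of $Q$. This is possible because they scale with rates that
occur in no other diagonal block. By Lemma~\ref{lem:round}, a branch of
$\rho|_{\ell_0}$ near $Q$ is $\sum_a\omega_aE_a+F$. Here the $E_a$ are the
projectors of the moving eigenvalues, and $F$ accounts for the rest of the
spectrum. The $\omega_a$ sum to zero and are not all zero, so
$\omega_a\ne\omega_b$ for some pair. Exchange this pair by a loop from
Lemma~\ref{lem:monodromy}, chosen so that the moving eigenvalues avoid the
rest of the spectrum. The loop fixes $F$. We subtract the two phases and
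divide by $\omega_a-\omega_b$ to obtain a phase $\rho'$ with
\[
 \rho'|_{\le\ell_0-1}=0,\qquad \rho'|_{\ell_0}=E_a-E_b\in\calQ_{\ell_0}.
\]
By Lemma~\ref{lem:monodromy}, every ordered pair $a\ne b$ occurs in a branch
of $\rho'$.

\emph{Step 2: $C$ is complete.}
Suppose that $x,x'\in C$ are distinct and $x\to x'$ is not an edge. Then
$E_a(x,x')$ has a common value $\gamma$ for all moving $a$, and
$Q_{CC}^j(x,x')=\gamma\sum_a\lambda_a^j$ for $j\ge1$. The case $j=1$ gives
$\gamma=0$ whenever $\tr Q_{CC}\ne0$. Thus the $(x,x')$ entry of every power
of $Q_{CC}$ vanishes identically in the rates. This contradicts strong
connectivity.

\emph{Step 3: $|C|\ne2$.}
Suppose that $|C|=2$. There are two moving eigenvalues, so $C$ has an exit.
Let $C^-$ be the set of states that reach $C$ in $G_{\ell_0}$, and let $C^+$
be the set reached from $C$. Choose $Q$ as in Step 1, but with negative rates
on the edges with source in $C$ and positive rates elsewhere. Then $Q_{CC}$
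has an eigenvalue $\lambda_a>0$ with positive eigenvectors. The resolvents of
the other blocks at $\lambda_a$ are nonnegative. Writing $E_a=uv^\top$, we find
that $u$ has no zero on $C^-$ and $v$ has no zero on $C^+$.

Now perturb $Q$ by $\varepsilon\calA_k$, where reaction $k$ has smaller mass.
We still have $E_a-E_b\in\calQ_{\ell_0}$ and
$2E_a=(E_a-E_b)^2+(E_a-E_b)$. So $u$ remains supported on $C^-$ and $v$ on
$C^+$. If $k$ took a state $x\notin C^-$ of mass $\ell_0$ to $x'\in C^-$, row
$x$ of the eigenvalue equation would read
$\varepsilon\phi_{\nu_k}(x)u(x')=0$, which is false. By the same argument for
$v$, no such reaction leaves $C^+$ within this level. Therefore
$C=C^-\cap C^+$ is a communicating class of the whole network. It follows that
$D_{CC}$ is a rational combination of the spectral projectors of $(A_*)_{CC}$.
This $2\times2$ matrix has positive off-diagonal entries, so its projectors
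are real. But $D_{CC}$ is nonzero and purely imaginary.

\emph{Step 4: averaging.}
In the finite monodromy group, consider the elements that multiply the germ
$\rho'|_{\ell_0}$ by a sign. Both signs occur, by Step 1. Let $\sigma$ be the
average of the corresponding images of $\rho'$, each multiplied by its sign.
Then (b) holds, and $\sigma|_{\le\ell_0}=\rho'|_{\le\ell_0}$. By Step 2, every
$T\in\calO$ lies in $\calQ_{\ell_0}$. Near $T$, the branch $E_a-E_b$ for the
eigenvalues $1$ and $-1$ is holomorphic and takes the value $T$ at $T$. This
proves (a).
\end{proof}

\begin{corollary}[Triangle-free reaction graphs]\label{cor:trianglefree}
Suppose that no three complexes are joined by all six reactions. Then, on any
window and at any lag, $\bK_h(c)$ determines every generic $c$.
\end{corollary}
\begin{proof}
An alias would give three such complexes by Proposition~\ref{prop:clique}.
\end{proof}

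% =============================================================================
\section{From Cliques of Complexes to Isomers}
\label{sec:isomers}
% =============================================================================

At higher levels, the phase $\sigma$ may involve many other reactions. We
remove them one level at a time. In this section, the window consists of all
states of mass at most $\ell_*$, where $\ell_*\ge2\bar\ell$, and $\calD_\ell$
means $\calD_\ell(\sigma)$.

\subsection{Passing to the next level}

\begin{lemma}[Fast-reaction limit]\label{lem:lift}
Let $\ell_0<\ell\le\ell_*$, let $D\in\calD_{\ell-1}$, and let $L$ be its
extension to level $\ell$. Let $Q\in\calQ_\ell$ have positive rates on all
edges and leaks, and put $\Pi=\lim_{t\to\infty}e^{tQ}$. Then
$(D,\Pi L\Pi)\in\calD_\ell$.
\end{lemma}
\begin{proof}
Let $\chi_\omega$ be the characteristic polynomial of $A|_\ell$ on the
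$\omega$-eigenspace of $\sigma(A)|_\ell$. Vary one rate of mass $\ell$. Loops
in this rate fix $\sigma|_{\ell_0}$, and hence fix $\sigma$. The coefficients
of $\chi_\omega$ are therefore single valued in this rate. They are locally
bounded and grow polynomially, so they are polynomials. Some loop takes
$\chi_\omega$ to $\chi_{-\omega}$, so either both depend on the rate or neither
does. Their product divides $\det(zI-A|_\ell)$ when $\omega\ne0$, and this
determinant is affine in the rate. We conclude that the eigenvalues with
nonzero labels do not depend on the rates of mass $\ell$.

By continuity, it suffices to treat $D=\sigma(A)|_{\le\ell-1}$ with
$A\in\Omega$, and a dense set of $Q$. Replace the rates of mass $\ell$ by
those of $tQ$ and continue $\sigma$. Its lower blocks remain $D$. Let $R_t$ be
its block at level $\ell$. Let $\Pi_t$ be the Riesz projector of
$t^{-1}A|_\ell$ for the eigenvalues that tend to zero, so that $\Pi_t\to\Pi$.
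The first paragraph gives $R_t=\Pi_tR_t\Pi_t$ for large $t$.

For each edge or leak, $\Pi Q_{\nu\beta}\Pi=0$. Indeed, column $\nu$ of $\Pi$
vanishes if $\nu$ is transient, and rows $\nu$ and $\beta$ agree if $\nu$ is
recurrent. So \eqref{eq:levels} gives $\Pi R_t\Pi=\Pi L\Pi$. Hence
$\|R_t-\Pi L\Pi\|=o(1)\|R_t\|$, which implies $R_t\to\Pi L\Pi$.
\end{proof}

\subsection{Isolating the clique}

For $T\in\calO$, put
\[
 D(T)=\sum_{i\ne j}T_{ij}\calA_{y_i\to y_j}\in V .
\]

\begin{proposition}[Isomer clique]\label{prop:isomer}
The clique in Proposition~\ref{prop:clique} has the following properties.
\begin{itemize}
\item[(a)] For $T\in\calO$, the matrix $D(T)$ is diagonalizable with spectrum
in $\Sigma$, and $f(A)\in V$ for all $A\in V$ near $D(T)$.
\item[(b)] No source has the form $y_i+u$ with $u\in\mathbb N_0^N\setminus\{0\}$.
\item[(c)] There are distinct species $X_i$, and a vector $E\in\mathbb N_0^N$
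containing none of them, such that $y_i=E+X_i$.
\end{itemize}
\end{proposition}
\begin{proof}
For a finite sum $p=\sum_up_u\phi_u$, define
\[
 (D_p(T)g)(x)=\sum_{i\ne j}T_{ij}\,\phi_{y_i}(x)\,p(x-y_i)
 [g(x-y_i+y_j)-g(x)].
\]
The product $\phi_{y_i}(x)\phi_u(x-y_i)$ is a positive multiple of
$\phi_{y_i+u}(x)$. Hence $D_p(T)\in V$ provided that
\begin{equation}\label{eq:allowed}
 p_u\ne0\quad\Longrightarrow\quad
 \text{every }y_i+u\to y_j+u\text{ is a reaction}.
\end{equation}
Call a translate $C+u$ \emph{active} if $p(u)\ne0$. The $(y_i+u,y_j+u)$ entry
of $D_p(T_{ijl})$ is nonzero exactly when $C+u$ is active. A state in no active
translate has a zero row and a zero column in every $D_p(T)$.

\emph{Step 1: removing the other reactions.}
We construct $p$ with $p_0=1$, subject to \eqref{eq:allowed}, by induction on
$\ell$. We require that $D_p(T)|_{\le\ell}\in\calD_\ell$ for all $T\in\calO$,
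and that no active translate at levels $\ell_0+1,\ldots,\ell$ contain a
source. For $\ell=\ell_0$, take $p=1$.

Assume this for $\ell-1$, and put $L=D_p(T)|_\ell$. Lemma~\ref{lem:lift} and
\eqref{eq:levels} give $\Pi L\Pi-L\in\calQ_\ell$. Suppose that a source
$y=y_j+u$ of mass $\ell$ lies in an active translate $C+u$. As the rates from
$y$ tend to infinity, column $y$ of $\Pi$ tends to zero, and so does column
$y$ of $\Pi L\Pi$. With $T=T_{ijl}$, the $(y_i+u,y)$ entry of $\Pi L\Pi-L$ is
thus eventually nonzero. So $y_i+u\to y$ is a reaction, and $y_i+u$ is a
source too. Repeating the argument shows that all edges of $C+u$ are
reactions.

Subtract $p(u)\phi_u$ from $p$ for each such translate. This deactivates these
translates, leaves the others through level $\ell$ unchanged, and preserves
\eqref{eq:allowed}. The new block $L'$ satisfies $L-L'\in\calQ_\ell$. Its rows
and columns at sources vanish. The remaining states are absorbing for $Q$, so
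$L'\Pi=L'$ and $\Pi L\Pi=\Pi L'\Pi=\Pi L'$. Consider the segment
$L_s=((1-s)\Pi+sI)L'$. For $\mu(z)=\prod_{\omega\in\Sigma}(z-\omega)$, we have
\[
 \mu(L_s)=((1-s)\Pi+sI)\mu(L').
\]
This vanishes at $s=0$. The rows at the absorbing states then show that
$\mu(L')=0$, so it vanishes for all $s$. Lemma~\ref{lem:round} completes the
induction.

We now have $D_p(T)|_{\le\ell_*}\in\calD_{\ell_*}$. By Lemma~\ref{lem:round},
a continuation of $\sigma$ has the same diagonal blocks as $f(A)$ for $A$ near
$D_p(T)$. Every eigenvalue occurs in a diagonal block, so the labels agree and
$f(A)\in V$. Let $P_\omega$ be the spectral projectors of $D=D_p(T)$.
Differentiation of $f$ at $D$ gives
\begin{equation}\label{eq:J}
 JB=\sum_{\omega\ne\omega'}P_\omega BP_{\omega'}\in V\qquad(B\in V).
\end{equation}
Note that $JB=0$ exactly when $B$ commutes with $D$.

\emph{Step 2: $p=1$.}
Otherwise, for some $u\ne0$, the network contains $y_1+u\to y_2+u$ and its
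reverse. Let $B$ and $B'$ be their operators. We show by induction on the level
that $JB=JB'=0$ for all $T$. This is clear through level $\ell_0$. If it holds
below level $\ell>\ell_0$, then by \eqref{eq:levels} only the source rows of
$JB$ and $JB'$ can be nonzero at level $\ell$. Let $y$ be a source of mass
$\ell$. Its row and column in $D$ vanish, so
\begin{equation}\label{eq:Jrow}
 e_y^\top JB=e_y^\top B(I-P_0).
\end{equation}
This is zero unless $B$ moves $y$ to some $y'$. In that case $B'$ moves $y'$
to $y$, and
\[
 (JB')e_y=B'(y',y)(I-P_0)e_{y'} .
\]
The left side is supported on sources. The right side lies in the range of
$D$, so it vanishes on sources. Hence $De_{y'}=0$ for every $T$, and $y'$ lies
in no active translate. Its row in $D$ therefore vanishes, and so does
\eqref{eq:Jrow}. The same argument applies with $B$ and $B'$ exchanged.

Thus $D$ commutes with $B$ and $B'$. The connected components of these two
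reactions are chains of states. On a chain, $B$ is upper bidiagonal with
nonzero superdiagonal. Any matrix commuting with it is a polynomial in it, and
so is upper triangular. Likewise, any matrix commuting with $B'$ is lower
triangular. The block of $D$ on each chain is therefore diagonal. With
$T=T_{123}$, this gives $p(u+v)=0$ for all $v$ of mass at most $\bar\ell$. As a
function of $v$, the polynomial $p(u+v)$ is a combination of the $\phi_r(v)$
with $w\cdot r\le\bar\ell$, and these values determine it. So $p=0$, contrary
to $p_0=1$. We conclude that $p=1$. This gives (a), and it gives (b) because
every translate is now active.

\emph{Step 3: the form of the complexes.}
Take $T=T_{ijl}$ and $B=\calA_{y_i\to y_j}$. At level $\ell_0$, $B$ commutes
with $D(T)$. At higher levels its source rows vanish, by (b). Induction with
\eqref{eq:levels} and \eqref{eq:Jrow} gives $JB=0$. Hence $\calA_{y_i\to y_j}$
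commutes with $\calA_{y_l\to y_j}$. The $(x,x+y_j-y_i)$ entry of their
commutator gives
\[
 \phi_{y_i}(x)\,[\phi_{y_l}(x+y_j-y_i)-\phi_{y_l}(x)]=0 .
\]
As in Step 2, the bracket vanishes identically. Its leading terms show that
$y_i$ and $y_j$ agree on every species present in $y_l$. A species present in
two of the complexes is therefore present equally in all of them. So
$y_i=E+u_i$, where $E,u_1,\ldots,u_n$ have disjoint supports. The $u_i$ are
distinct and have equal mass, so none is zero.

Suppose that $u_1$ is not a single molecule, and let a species $X$ occur in it
$r\ge1$ times. The states $y_j+X$ form a closed set for the clique reactions.
On this set, $D(T)$ is the matrix $T$ with its first row multiplied by $r+1$.
Its trace is $rT_{11}$, which is not constant on the connected set $\calO$.
But by (a) the trace takes finitely many values. This contradiction proves
(c).
\end{proof}

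% =============================================================================
\section{Classifying the Aliased Networks}
\label{sec:classification}
% =============================================================================

Proposition~\ref{prop:isomer}(a) says that rounding preserves $V$. Its first
two derivatives give rules for commutators, from which we deduce
\eqref{eq:saturated}. We then prove the converse and give a combinatorial
version.

\subsection{Closure under commutators}
\label{sec:commutators}

In this subsection, assume that one clique $C$ satisfies
Proposition~\ref{prop:isomer} for arbitrarily large cutoffs. Fix $T\in\calO$.
The component of \emph{weight} $a$ of an operator $Y$ is
$Y_a=\sum_{\omega-\omega'=a}P_\omega YP_{\omega'}$, where the $P_\omega$ are
the spectral projectors of $D(T)$.

\begin{lemma}[Commutator rules]\label{lem:rules}
Let $Y,Y'\in V$. The following statements hold on the whole state space.
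\begin{itemize}
\item[(a)] $Y_0\in V$.
\item[(b)] If $Y'$ has weight zero, then $\sum_{a\ne0}a^{-1}[Y_a,Y']\in V$.
\item[(c)] If $Y$ has weight $a\ne0$ and $Y'$ has weight $-a$, then
$[Y,Y']\in V$.
\end{itemize}
\end{lemma}
\begin{proof}
On a window, (a) is \eqref{eq:J}. The second derivative of $f$ at $D(T)$ in
the directions $Y,Y'$ also lies in $V$. By the Cauchy formula~\cite{higham},
it equals
\[
 \sum_{\alpha,\beta,\gamma}f[\alpha,\beta,\gamma]
 \bigl(P_\alpha YP_\beta Y'P_\gamma+P_\alpha Y'P_\beta YP_\gamma\bigr).
\]
The divided difference vanishes if its arguments are all distinct or all
equal, and $f[\alpha,\alpha,\beta]=1/(\beta-\alpha)$. This gives the sum in
(b), and it gives $-[Y,Y']/a$ in (c). The resulting elements of $V$ are
determined by the smallest window, so they do not depend on the cutoff.
\end{proof}

We now use the standard description of reactions as differential operators on
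generating functions~\cite{doi}. A row vector $\mu$ corresponds to
$\sum_x\mu(x)z^x$, and $\nu_k!\,\calA_k$ corresponds to
\[
 L_k=(z^{\beta_k}-z^{\nu_k})\partial^{\nu_k}.
\]
This changes only the signs of commutators. The monomials
$z^\beta\partial^\nu$ are linearly independent. If one with $\beta\ne\nu$
occurs in an element of $V$, then $\nu\to\beta$ is a reaction. Let $z_i$ be
the variable of $X_i$, and put $H_T=\sum_{i,j}T_{ij}z_j\partial_i$. Then $D(T)$
corresponds to $\phi_EH_T$.

\begin{lemma}[No catalyst]\label{lem:catalyst}
The vector $E$ is zero.
\end{lemma}
\begin{proof}
Otherwise some reaction $k$ changes a species of $E$. Choose large counts
$\eta$ of the species of $E$ that $k$ takes to counts $\eta'$ with
$\phi_E(\eta')\ne\phi_E(\eta)$. Choose $T\in\calO$ with zero column sums, for
example an antisymmetric circulant on three vertices. By
Lemma~\ref{lem:rules}(a), the block $Y$ of $(\calA_k)_0$ from $\eta$ to $\eta'$
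is a differential operator in the remaining variables. It satisfies
$\phi_E(\eta')H_TY=\phi_E(\eta)YH_T$. Comparison of the terms of highest order
gives $Y=0$.

Let $\mu(x)=1/x!$ on the states with counts $\eta$ and a given mass, and let
$\mu=0$ elsewhere. Let $g$ be the indicator of the counts $\eta'$. Then
$\mu D(T)=0$ and $D(T)g=0$, so $\mu(\calA_k)_0g=\mu\calA_kg$. The right side
is positive for a suitable mass, which contradicts $Y=0$.
\end{proof}

Let $\calI$ be the largest subspace of $V$ with $[V,\calI]\subset\calI$. A
triangle is saturated exactly when its rotation lies in $\calI$.

\begin{lemma}[The clique generates an ideal]\label{lem:ideal}
For every $T\in\calO$, we have $H_T\in\calI$.
\end{lemma}
\begin{proof}
The matrices $S$ with $S=T^2ST^2$ have zero row sums and form a copy of
$\mathfrak{gl}_2$. We identify $S$ with $H_S\in V$ and write $U$ for the
identity element $T^2$. Every element with eigenvalues $\pm1$ belongs to
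$\calO$. The group $GL_2$ acts on differential operators by linear changes of
variables. Let $W$ be the finite-dimensional module generated by $V$, with an
inner product invariant under the unitary subgroup.

\emph{Step 1: $V$ is an $\mathfrak{sl}_2$-module.}
For each Hermitian $H\in\mathfrak{gl}_2$ with eigenvalues $\pm1$, consider the
maps
\begin{equation}\label{eq:twomaps}
 Y\mapsto Y_0,\qquad Y\mapsto\sum_{a\ne0}a^{-1}[U,Y_a]
\end{equation}
on $W$, with weights taken relative to $H$. They are self-adjoint and preserve
every $GL_2$-submodule. They preserve $V$ by Lemma~\ref{lem:rules}. The unital
algebra $\calB$ that they generate is semisimple and is normalized by $SU(2)$.
Its derivations are inner, so the action of $\mathfrak{sl}_2$ on $W$ is a sum
$b+b'$ of two representations. Here $b$ has values in $\calB$, and $b'$
commutes with $\calB$.

Consider an irreducible summand of $W$ of dimension greater than one. A tensor
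product of two nontrivial $\mathfrak{sl}_2$-modules is reducible, so $b$ or
$b'$ vanishes on it. If $b$ vanished, Schur's lemma would make $\calB$ scalar
there. In odd dimension, the first map in \eqref{eq:twomaps} is not scalar. In
even dimension, $U$ acts by an odd integer, so the second map is not scalar.
Thus $b'=0$ on every summand, and $\mathfrak{sl}_2$ preserves $V$.

\emph{Step 2: brackets of summands.}
Let $W_1,W_2\subset V$ be irreducible $\mathfrak{sl}_2$-modules with $W_1$
nontrivial, and let $v_a,v'_{a'}$ be weight bases. The tensors in
$W_1\otimes W_2$ whose bracket lies in $V$ form a submodule $Z$. By
Lemma~\ref{lem:rules}, it contains $v_a\otimes v'_{a'}$ whenever
$(a,a')\ne(0,0)$ and one of $a,a',a+a'$ is zero. If the dimensions have
different parity, then $Z$ contains $W_1\otimes v'_0$ or $v_0\otimes W_2$.
Either subspace generates the tensor product. If they have the same parity,
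then $Z$ contains the whole zero-weight space. The only tensor in doubt is
$v_0\otimes v'_0$, and we obtain it by lowering $v_2\otimes v'_0$. Every
summand of the product has a zero weight in this case. So
$[W_1,W_2]\subset V$ in both cases.

Write $V=V^0\oplus V^+$, where $V^0$ is the trivial part and $V^+$ is the sum
of the other summands. We have shown that $[V,V^+]\subset V$. Equivariance
gives $[V^0,V^+]\subset V^+$. By the Jacobi identity, the subspace
$V^++[V^+,V^+]$ of $V$ is stable under commutation with $V$. It contains
$H_T$.
\end{proof}

\subsection{The classification}

\begin{theorem}[Classification of aliasing]\label{thm:main}
Consider a mass-monotone network.
\begin{itemize}
\item[(i)] If it has no saturated isomer triangle, there is a finite window,
depending only on the network, with the following property. For every $h>0$
and every $c$ that is generic for $h$,
\[
 \bK_h(c')=\bK_h(c)\quad\Longrightarrow\quad c'=c .
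\]
\item[(ii)] If it has a saturated isomer triangle, then for every $h>0$ there
is a nonempty open set of positive rate vectors $c$ such that
$\calK_h(c')=\calK_h(c)$ on the whole state space for some positive
$c'\ne c$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the conclusion of (i) fails. Then
Propositions~\ref{prop:clique} and~\ref{prop:isomer} apply at every cutoff
$\ell_*\ge2\bar\ell$. There are finitely many possible cliques, so one of them
occurs for arbitrarily large cutoffs. By Lemma~\ref{lem:catalyst}, its
vertices are single species. Any three form an isomer triangle, and
$\calR=\mathrm i\sqrt3\,D(T)$ for some $T\in\calO$. The triangle is saturated
by Lemma~\ref{lem:ideal}.

For (ii), we work with the real parts of $V$ and $\calI$. On one molecule of
the triangle, $\calR$ has eigenvalues $0,\pm\mathrm i\sqrt3$. On generating
functions, its exponential is the corresponding linear change of variables.
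Hence $e^{\theta\calR}=I$ on every level, where $\theta=2\pi/\sqrt3$. The map
$\ad_\calR$ is therefore semisimple on $V$, and $V=V_0\oplus V_1$ with $V_0$
its kernel and $V_1\subset\calI$ its range.

Let $U\in V_0$ be the sum of the six operators of the triangle. Since
$V_1=[\calR,V_1]$ and $[U,V_1]\subset V$, the map $\ad_U$ preserves $V_1$.
Choose $s\in(0,1)$ so that $\ad_{A_0}$ is invertible on $V_1$, where
$A_0=U+s\calR$. Only finitely many $s$ are excluded. The map
\[
 V_0\times V_1\to V,\qquad (B,S)\mapsto e^{\ad_S}B,
\]
is well defined because $S\in\calI$, and its derivative at $(A_0,0)$ is
invertible. Every $A$ near $A_0$ thus commutes with
$\calR_A=e^{\ad_S}\calR\in V$, which depends continuously on $A$ and is
conjugate to $\calR$ on every window. The rates of $A_0$ are nonnegative, so
this neighborhood contains a closed ball of positive rates. For $A$ in this
ball and all large $\tau$, the operators
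\[
 \tau A\qquad\text{and}\qquad\tau A+(\theta/h)\calR_A
\]
are distinct and have positive rates. Their exponentials at time $h$ agree on
every window.
\end{proof}

\begin{remark}[Checking the condition]
Start with $\calI_0=V$ and put
$\calI_{j+1}=\{Y\in\calI_j:[\calA_k,Y]\in\calI_j\text{ for all }k\}$. This
sequence reaches $\calI$ within $M$ steps. Each step is linear algebra on the
operators $L_k$, and no molecular states are enumerated.
\end{remark}

\subsection{A combinatorial test for bounded networks}

Fix an isomer triangle. A \emph{passage} is a pair $(Z,y)$ of a species and a
state with the following property. Some sequence of first-order reactions,
possibly empty, turns one molecule of $Z$ into $y$, and some state in this
sequence contains a species of the triangle. The first and last states count.

\begin{proposition}[Passage test]\label{prop:passage}
A bounded network has a saturated triangle if and only if it has an isomer
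triangle all of whose passages $(Z,y)$ satisfy:
\begin{itemize}
\item[(a)] $Z\to y$ is a reaction, unless $y=Z$;
\item[(b)] a reaction is of first order if it has $Z$ on either side, or if
it has a species of $y$ as a reactant.
\end{itemize}
\end{proposition}
\begin{proof}
Assume (a) and (b). Consider the combinations of the vector fields
$z^y\partial_Z$, over all passages, that vanish at $z=\one$. They include the
rotation, and they lie in $V$ by (a). By (b), they commute with every reaction
of higher order. Commutation with a first-order reaction rescales a passage or
extends it at either end, and it preserves vanishing at $\one$. So this space
lies in $\calI$.

Conversely, suppose that there is a saturated triangle. By
Theorem~\ref{thm:main}(ii), a generic alias exists on every window. So there is
a clique $X_1,\ldots,X_n$ as in Section~\ref{sec:commutators}. For any
labeling of the clique,
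\[
 H=(z_3-z_1)\partial_1-(z_3-z_2)\partial_2\in\calI .
\]
By Proposition~\ref{prop:isomer}(b) and boundedness, a reaction with a clique
reactant is either internal to the clique or an exit $X_i\to y$, with no
clique species in $y$. Every other reaction $l$ is \emph{outer} and has the
form
\[
 L_l=(g_lz^{u_l}-z^{\nu_l})\partial^{\nu_l},\qquad u_l\ne\nu_l .
\]
Here $g_l$ is a monomial in the clique variables, and $u_l,\nu_l$ involve only
other species. We call $l$ an \emph{entry} if $g_l\ne1$.

We use one observation about growth. Let $z^a\partial^b$ contain no clique
variable, and suppose that $a-b$ is nonzero on some species of $\nu_l$. In
$\ad_{L_l}^j(z^a\partial^b)$, the part that shifts the non-clique counts by
$a-b$ is a nonzero multiple of
\[
 z^a\partial^b\,[\phi_{\nu_l}(x+a-b)-\phi_{\nu_l}(x)]^j,
 \qquad x_s=z_s\partial_s .
\]
The bracket has degree $|\nu_l|-1$. So these commutators have bounded order
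only if $l$ is of first order.

\emph{Entries.}
Let $L_k=(gz^u-z^\nu)\partial^\nu$ be an entry, with $z_1$ dividing $g$. Then
$Y=[H,L_k]=(Hg)z^u\partial^\nu$ is a nonzero element of $\calI$. Since $u$ has
smaller mass than $\nu$, the observation with $l=k$ shows that $\nu$ is a
single species $Z$, which does not occur in $u$. The monomial $z_3g/z_1$ occurs
in $Hg$. By relabeling and repeating, we may replace $g$ by any clique monomial
of the same degree and still have a reaction.

By the observation, an outer reaction $l$ is of first order if $Z$ or a species
of $u$ is among its reactants. If it has no such reactant but produces $Z$,
then $[L_l,Y]=-(Hg)g_lz^u(\partial_Zz^{u_l})\partial^{\nu_l}$ exhibits an entry
with source $\nu_l$. So $l$ is again of first order. For an outer reaction with
a single reactant $Z'\ne Z$, we have
\[
 [L_l,Y]=(Hg)\bigl\{(g_lz^{u_l}-z_{Z'})(\partial_{Z'}z^u)\partial_Z
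 -g_lz^u(\partial_Zz^{u_l})\partial_{Z'}\bigr\}.
\]
If one of $k$ and $l$ can act on a product of the other, this formula and the
freedom in $g$ show that their composite is a reaction.

\emph{Exits.}
For an exit $X_3\to y$, commutation with $H$ gives
$(z^y-z_3)(\partial_2-\partial_1)$. So every $X_i\to y$ is a reaction, and one
more commutation gives $Y'=(z^y-z_3)\partial_1\in\calI$. No entry consumes a
species $Z$ of $y$. Otherwise mass would force $X_i\to Z\to X_j$, and $Z$
would belong to the component $C$. An outer reaction $l$ with a reactant in $y$
therefore commutes with $z_3\partial_1$. The observation shows that it is of
first order, and $[L_l,Y']$ shows that its composite with the exit is a
reaction. Finally, for an entry $k$ the commutator
$[Y',L_k]=(z^y-z_3)(\partial_1g)z^u\partial_Z$ contains the composite of the
entry and the exit.

In summary, every reaction that involves a clique species has the form
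$Z\to y$ and satisfies (b). Its composite with any first-order reaction, in
either order, is trivial or is a reaction. Given a passage, mark a molecule of
$X_i$ on the way. Start with the reaction that created it, if there is one.
Compose it successively with the reactions that created its ancestors, and then
with the reactions on all side branches. This gives $Z\to X_i+u$. Composing
the reactions of the marked molecule and its descendants gives $X_i\to y'$,
where $y=u+y'$. Each of these two is trivial or is a reaction involving $X_i$.
Both (a) and (b) follow.
\end{proof}

\begin{corollary}[Markov chains with prescribed zeros]\label{cor:chain}
Consider the generators supported on a finite directed graph, and fix $h>0$.
Almost every such generator is determined among them by its transition matrix
at time $h$, with one exception. The exception is that three vertices are
joined by all six edges and that $x\to y$ is an edge whenever $x\ne y$ and some
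walk from $x$ to $y$ meets these vertices. In that case an open set of
generators has aliases. A strongly connected graph is exceptional exactly when
it is complete and has at least three vertices.
\end{corollary}
\begin{proof}
Discard isolated vertices and regard each edge as an isomerization. Molecules
move independently, so the transition matrix of one molecule determines
$\calK_h$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:passage}.
\end{proof}

% =============================================================================
\section{Rate Recovery and Examples}
\label{sec:examples}
% =============================================================================

We draw a statistical consequence, give a separate criterion for data from one
conservation class, and apply the results to specific networks.

\subsection{Estimation at a fixed lag}

\begin{corollary}[Parametric convergence rate]\label{cor:mle}
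Suppose that there is no saturated triangle, and fix any $h>0$. Let $c$ be
generic for $h$ and interior to a compact set $\Theta$ of positive rates.
Observe $m$ independent pairs whose first states are uniform on the window of
Theorem~\ref{thm:main}, and merge all second states outside the window. The
maximum likelihood estimate $\widehat c$ over $\Theta$ is consistent, and
$\sqrt m(\widehat c-c)$ converges in law to a centered normal vector.
\end{corollary}
\begin{proof}
The model is multinomial. Its cell probabilities are analytic, and each is
either positive throughout $\Theta$ or identically zero. Birch's
theorem~\cite{birch} gives the conclusion if the parametrization has a
continuous inverse at $c$ and an injective derivative there. The first property
follows from Theorem~\ref{thm:main} and compactness. The second holds because
no two eigenvalues of $h\calA(c)$ differ by a nonzero multiple of
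$2\pi\mathrm i$, so that the derivative of the exponential is
invertible~\cite{higham}.
\end{proof}

\subsection{Data from one conservation class}

A window contains states from several conservation classes, including small
ones. For many networks, one class with arbitrary totals is enough.

\begin{proposition}[One closed class]\label{prop:class}
Let $\calX$ be a finite set of states that is closed under the reactions.
Suppose that, whenever $x\to x'$ and $x'\to x$ are both transitions in
$\calX$, no path of two transitions leads from $x$ to $x'$ and some
$\phi_{\nu_k}$ differs at $x$ and $x'$. If $c$ is generic for $h$, then the
transition matrix on $\calX$ determines $\calA(c)$ on $\calX$.
\end{proposition}
\begin{proof}
Let $A=\calA(c)$, and let $A+D=\calA(c')$ have the same transition matrix on
$\calX$. As in Lemma~\ref{lem:alias}, $A$ is a function of $e^{hA}$. So $D$
commutes with $A$ and $e^{hD}=I$. For a reversible pair $x,x'$, the $(x,x')$
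entry of $[A,D]=0$ reads
\[
 D_{xx'}=A_{xx'}\,\frac{D_{xx}-D_{x'x'}}{A_{xx}-A_{x'x'}},
\]
where the denominator is nonzero by genericity. The quotient is symmetric in
$x$ and $x'$, so $D_{xx'}D_{x'x}\ge0$. This product is zero for all other
pairs of distinct states, and hence $\tr D^2\ge0$. But $D$ is diagonalizable
with purely imaginary spectrum. Therefore $D=0$.
\end{proof}

\subsection{Comparison across networks}

Table~\ref{tab:examples} lists the five networks studied in~\cite{dp},
followed by five networks that contain the isomer triangle $\triangle$ on
$X_1,X_2,X_3$.

\begin{table}[htbp]
\centering
\footnotesize
\caption{Behavior at every lag. ``Identifiable'' means for almost all rates,
and ``aliased'' means for an open set of rates. A reaction containing $X_i$ is
included for each $i=1,2,3$.}
\label{tab:examples}
\begin{tabular}{lll}
\toprule
Network & Result & Reason\\
\midrule
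Dimerization, Michaelis--Menten, MAPK & identifiable & no triangle\\
Lotka--Volterra, predator deaths recorded & identifiable & no triangle\\
Brusselator, degradation product recorded & identifiable & no triangle\\
\midrule
$\triangle$ & aliased & passage test holds\\
$\triangle$, $X_1\to Y$ & identifiable & $X_2\to Y$ is missing\\
$\triangle$, $X_i\to Y$ & aliased & passage test holds\\
$\triangle$, $X_i\to Y$, $2Y\to W$ & identifiable & $Y$ reacts at second order\\
$\triangle$, $Z\to2Z+X_i$ & aliased & $V$ is a Lie algebra\\
\bottomrule
\end{tabular}
\end{table}

For the reduced MAPK cascade, the states reachable from the complexes form a
window of 23 states. By Corollary~\ref{cor:trianglefree}, their transition
probabilities at any one lag determine ten generic rates. The three bounded
networks in the first row also satisfy Proposition~\ref{prop:class}, and their
reaction vectors are distinct. So any one conservation class in which all
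reactions can fire determines their generic rates.

The lower rows show that aliasing is not monotone in the reaction set. Adding
one reaction to the triangle removes it, adding two more restores it, and a
downstream dimerization removes it again. In the last row, the operators
$L_i=(z_iz_Z^2-z_Z)\partial_Z$ satisfy $[L_i,L_j]=L_i-L_j$, and their
commutators with the triangle are combinations of these differences. This
network has infinitely many passages, so Proposition~\ref{prop:passage} needs
its boundedness hypothesis.

Some genericity condition is also necessary. A reversible ring of four isomers
has no triangle. Yet if its clockwise rates all equal $a$ and its
counterclockwise rates all equal $b>\pi/h$, then $(a+\pi/h,b-\pi/h)$ is an
alias.

% =============================================================================
\section{Discussion and Conclusions}
\label{sec:discussion}
% =============================================================================

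For a mass-monotone network, generic identifiability from state pairs depends
only on the reaction set. A long lag can create many real logarithms of the
Koopman matrix. Unless the network has a saturated isomer triangle, only one of
them is a mass-action generator of the given network, for almost all rates.
The loss of a principal logarithm is thus no evidence that the rates have been
lost. Under the sampling design of Corollary~\ref{cor:mle}, they can be
estimated with error of order $m^{-1/2}$ without shortening the lag.

These are statements about the information in the data. They give no bound on
the asymptotic variance, which can be very large at long lags or near the
exceptional set. They also give no efficient method for maximizing the
likelihood. The window is explicit when the reaction graph has no reversible
triangle. In the remaining cases, we have proved only that a finite window
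exists.

\paragraph{Future work}
Open networks with unrecorded losses are not covered, since their generators
need not be block triangular in any mass. This includes the two-species
Brusselator when only its dynamical species are observed. We do not know
whether saturated triangles are the only source of generic aliasing there. A
complete criterion for a single conservation class is also open. A practical
goal is to select the correct logarithm branch directly from a small set of
observables.

\end{document}
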